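# Comparing Networks with Fewer Vertices than Roles

Claude

*Autonomous unpublished manuscript*

**Summary.** Two networks are drawn from unknown planted partition models, each with $k$ equally likely classes. The task is to decide whether the models are equal or at edit distance at least $\varepsilon$. For every fixed $\varepsilon\le 1/20$ we show that order $k^{2/3}$ vertices per network are necessary and, up to a polylogarithmic factor, sufficient. Nothing is assumed about the edge probabilities or their spectra. Role structures can thus be compared when most roles occur in neither network. The test uses exhaustive search and is not efficient.

## 1.1 Introduction

Networks observed on different sets of actors cannot be compared vertex by vertex, but one can ask whether they arise from the same pattern of connections among roles. Brandes, Lerner, Nagel, and Nick [2] formalize this question with planted partition models. For fixed models whose structure matrices have different spectra, they prove that adjacency eigenvalues answer it once the networks are large enough. They explore the required size by simulation, using randomly assigned vertices and random role graphs among their examples.

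We determine how far this size can be reduced if any method is allowed and the spectral hypothesis is dropped. Suppose that vertices are assigned to $k$ classes uniformly at random, and that the two role graphs are either equal or at edit distance at least $\varepsilon$. Then $k^{2/3}(\log k/\varepsilon)^{O(1)}$ vertices suffice. Conversely, $\Omega(k^{2/3})$ vertices are needed, already for $\varepsilon=1/20$.

To our knowledge, no test for arbitrary role graphs was known to work with $o(k)$ vertices. Estimating both models works when $n/k$ is large [9], but estimation requires $n=\Omega(k)$ [10]. Tests for unaligned networks match estimated block matrices [11], or assume that a chosen statistic separates the models [7]. The number of unaligned networks needed for testing is studied in [4].

The exponent $2/3$ is familiar from testing whether two distributions on $k$ known symbols are equal [1, 15, 3], and our lower bound adapts the hard instance for that problem. The main contribution is that the exponent survives when the symbols are hidden, the two alphabets are not aligned, and the edges are noisy. Our overall plan of guessing anchors, comparing distributions, and then checking edges comes from isomorphism testing [6, 12]. There, however, the tester reads exact matrix entries at positions of its choice.

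Sect. 1.2 defines the problem and Sect. 1.3 describes the test. We prove its correctness in Sect. 1.4 and the lower bound in Sect. 1.5.

## 1.2 A Model with Randomly Assigned Roles

**Definition 1.** *A* role graph *is a symmetric matrix $P\in[0,1]^{k\times k}$. A graph is drawn from $\mathcal G(n,P)$ by giving each of $n$ vertices $v$ an independent uniform class $\psi(v)\in\{1,\dots,k\}$, and then including each edge $\{v,w\}$ independently with probability $P_{\psi(v)\psi(w)}$. The classes are not observed.*

Rows of $P$ may coincide, so all class probabilities that are multiples of $1/k$ are covered. Since classes have no names, we compare role graphs by the usual fractional edit distance (see, e.g., [13]).

**Definition 2.** *The* edit distance *of two role graphs is*
$$\delta(P,P')=\min_\Pi\sum_{a,a',b,b'}\Pi_{aa'}\Pi_{bb'}\,|P_{ab}-P'_{a'b'}|,$$
*where $\Pi$ ranges over the couplings of two uniform distributions on $\{1,\dots,k\}$.*

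Splitting every class into the same number of copies changes neither $\mathcal G(n,P)$ nor $\delta$. The *comparison problem* is the following.

> Given $k$, $\varepsilon$, and independent graphs $G\sim\mathcal G(n,P)$ and $G'\sim\mathcal G(n,P')$ with $P,P'$ unknown, accept if $P=P'$ and reject if $\delta(P,P')\ge\varepsilon$, in both cases with probability at least $2/3$.

We regard the class sets $\mathcal C,\mathcal C'$ of the two models as disjoint. The sign $\sigma$ is $+1$ on $\mathcal C$ and on the vertices of $G$, and $-1$ on $\mathcal C'$ and on the vertices of $G'$. We write $A$ for adjacency in either graph and $\operatorname{avg}$ for a uniform average. For classes $a,b\in\mathcal C$, put $\langle a,b\rangle=\operatorname{avg}_c P_{ac}P_{bc}$. Definitions made for $G$ apply to $G'$ with primes.

## 1.3 Comparison Method

### 1.3.1 Intuition

About $n^2/k$ classes occur in both graphs. Suppose that we guess a list of corresponding vertices, called anchors. Adjacency to the anchors then gives every other vertex a noisy position in a common space. Inner products between positions are easy to estimate.

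Lengths are not, because a single vertex does not reveal whether its edge probabilities are all $1/2$ or are random zeros and ones. We therefore also guess pairs of anchors that share a class within one graph. This guess cannot be verified directly. However, underestimated lengths contradict observed inner products, so the smallest estimate without such a contradiction is nearly correct.

We then compare the two distributions of positions. As in [1], crowded regions are compared directly and sparse regions by counting near collisions. As in [5], a separate sample identifies the crowded regions. Finally, we check that vertices in similar positions have similar edges.

### 1.3.2 Method

Let $k\ge2$, $0<\varepsilon\le1$, and $L=\lceil C_0\log k/\varepsilon\rceil$ for a large absolute constant $C_0$. Split every class into $L^{2000}$ copies and call the new number of classes $k$. Then $L$ is large, $L\ge\max\{\log k,1/\varepsilon\}$, and $k\ge L^{2000}$. Set
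$$\eta=L^{-10},\quad \lambda=L^{22},\quad \gamma=L^{-33},\quad t=2L^{89},\quad Q=L^{91}.$$
Let $m$ be the least multiple of $6$ above $L^{110}k^{2/3}$, and put
$$\ell=\lfloor m^2/(100k)\rfloor,\qquad m_0=\lceil\eta^2m\rceil,\qquad p=Q/m_0.$$
All implied constants are absolute. Substitution gives
$$\gamma^2\ell\ge Q,\qquad \frac{\ell^2}{k}=O\!\left(\frac1L\right),\qquad \frac{mQ}{\ell}\le\frac{\gamma\ell}{2},\qquad \frac{t^2p}{\ell}+\frac{p}{\sqrt m}=O\!\left(\frac{L^{-41}}{k}\right).\tag{1.1}$$

In $G$, fix disjoint *pools* $V_0,V_1,V_2,W,W_1,\dots,W_Q$ of $m$ vertices each, and a further set $H$ of $m_0$ *centres*. Do the same in $G'$. This uses at most $L^{202}k^{2/3}$ vertices per graph, and the others are discarded.

**Lists.** For distinct $i,j\in W$, let $\operatorname{cod}(i,j)$ be the fraction of $V_0$ adjacent to both.

A *list* $U=(s_1,\dots,s_\ell)$ consists of distinct vertices from one of $V_0,V_1,V_2$. For vertices $i,j$ and classes $a,b$, put
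$$\langle i,j\rangle_U=\operatorname{avg}_l A_{is_l}A_{js_l},\qquad \langle a,b\rangle_U=\operatorname{avg}_l P_{a\psi(s_l)}P_{b\psi(s_l)}.$$
The list is *faithful* if $|\langle i,j\rangle_U-\operatorname{cod}(i,j)|\le2\gamma$ for all distinct $i,j\in W$.

A *double list* $T=(s_l,\bar s_l)_{l\le\ell}$ consists of $2\ell$ distinct vertices of $V_0$. Put
$$\nu_T(i)=\operatorname{avg}_l A_{is_l}A_{i\bar s_l},\qquad \nu_T(a)=\operatorname{avg}_l P_{a\psi(s_l)}P_{a\psi(\bar s_l)}.$$
It is *dominating* if $\nu_T(i)+\nu_T(j)\ge2\operatorname{cod}(i,j)-4\gamma$ for all distinct $i,j\in W$. It is *minimal* if it is dominating and $\operatorname{avg}_{i\in W}\nu_T(i)$ is within $L\gamma$ of the least value among dominating double lists.

**Definition 3.** *A* certificate *consists of faithful lists $S,S'$ and minimal double lists $T,T'$, in $V_0$ and $V_0'$ respectively. Its $6\ell$ vertices must be distinct and are called* anchors.

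**Distances.** A certificate assigns vectors $u_i,z_i\in\{0,1\}^\ell$ to each vertex $i\notin V_0\cup V_0'$. The bit $u_{il}$ records adjacency to the $l$th vertex of $S$, and $z_{il}$ records adjacency to both vertices of the $l$th pair of $T$. Vertices of $G'$ use $S',T'$. Inner products and norms on $\mathbb R^\ell$ are normalized by averaging. For vertices from either graph, define
$$D(i,j)=\operatorname{avg}_l(z_{il}+z_{jl}-2u_{il}u_{jl}).$$

A *sketch* is a triple $\tau=(I,J,K)$ of sequences in $\{1,\dots,\ell\}^t$. Let
$$D_\tau(i,j)=\operatorname{avg}_{l\in I}z_{il}+\operatorname{avg}_{l\in J}z_{jl}-2\operatorname{avg}_{l\in K}u_{il}u_{jl}.$$
Let $\chi_\tau(i)$ be the number $\eta^{-2}\min_{v\in H\cup H'}D_\tau(i,v)-1$ clipped to $[0,1]$, and put $\chi(i)=\operatorname{avg}_\tau\chi_\tau(i)$. For a triple of sketches $\omega=(\tau_1,\tau_2,\tau_3)$, put
$$h_\omega(i,j)=\chi_{\tau_1}(i)\,\chi_{\tau_2}(j)\,\mathbf 1\big[D_{\tau_1}(i,j)\le\eta^2,\ D_{\tau_2}(j,i)\le\eta^2\big]\min\{3,e^{-\lambda D_{\tau_3}(i,j)}\}.$$
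For each $q\le Q$, average $\sigma_i\sigma_jh_\omega(i,j)$ over $i$ in the first halves of $W_q,W_q'$ and $j$ in their second halves. Let $\hat\theta_\omega$ be a median of these $Q$ averages.

**Checks.** A certificate is subjected to three checks.

1. *Collision check.* We have $\operatorname{avg}_\omega\hat\theta_\omega\le\eta^2/k$.

2. *Transport check.* There is a nonnegative matrix $(y_{ij})_{i\in W,\,j\in W'}$, with row sums at most $1-\chi(i)$ and column sums at most $1-\chi(j)$, such that
$$\sum_{i\in W\cup W'}(1-\chi(i))-2\sum_{i,j}y_{ij}\le L\eta m,\qquad \sum_{i,j}y_{ij}D(i,j)\le9\eta^2m.$$

3. *Edge check.* All faithful lists $(i_l),(i'_l),(j_l),(j'_l)$ in $V_1,V_1',V_2,V_2'$, respectively, with $\operatorname{avg}_lD(j_l,j'_l)\le L^{-8}$ satisfy
$$\operatorname{avg}_{l,r}A_{i_lj_r}A_{i'_lj'_r}\ \ge\ \operatorname{avg}_l\langle u_{i_l},u_{i'_l}\rangle-L^{-3}.\tag{1.2}$$

**Algorithm 1: Comparison of role structures**

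> **Input:** graphs $G,G'$ and parameters $k,\varepsilon$
> **for** every certificate **do** accept if it passes all three checks
> reject if no certificate was accepted

## 1.4 Sufficiency of the Network Size

We use Hoeffding's inequality [8]: an average of $r$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2rx^2}$. This bound and the multiplicative Chernoff bounds also hold for sampling without replacement [8].

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(Q)}$. There are too many certificates for a union bound. The following two facts, a form of Maurey's sampling argument [14], replace it.

- **Short tuples.** There are $e^{O(tL)}=e^{O(Q/L)}$ tuples of $O(t)$ vertices. A statement that holds w.o.p. for each such tuple therefore holds w.o.p. for all of them.
- **Shortening.** Given $k^{O(1)}$ averages over $l\le\ell$ of numbers in $[0,1]$, some set of $t$ positions reproduces them all within $\gamma$. A random set works because $\gamma^2t=2L^{23}$.

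### 1.4.1 What a Certificate Guarantees

We first show that correct guesses exist.

**Lemma 1.** *Let $X,Y$ be fixed disjoint sets of at least $m/3$ vertices, each within one graph, and let $\pi$ be a bijection between the corresponding class sets. W.o.p. one can select, without looking at edges, $\ell$ disjoint pairs $(x_l,y_l)\in X\times Y$ with $\psi(y_l)=\pi(\psi(x_l))$. Given success, the classes $\psi(x_l)$ form a uniform sample without replacement.*

*Proof.* Keep exactly $m/3$ vertices of each set. W.o.p. at least $m/6$ classes occur in $X$. Reveal $Y$ one vertex at a time. Until $\ell$ classes have been matched, each vertex matches a new one with probability at least $(m/6-\ell)/k\ge m/(12k)$. Since $m^2/(36k)\ge2\ell$, Chernoff's bound gives $\ell$ matches w.o.p. By symmetry, the set of matched classes is uniform given its size. Choose $\ell$ of them in random order. □

Call these pairs a *$\pi$-sample*. Either side of a $\pi$-sample is an *honest* list, and an identity sample inside $V_0$ is an *honest* double list.

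For honest $U$ and $T$, Hoeffding's inequality, applied to the classes and then to the edges, gives the following w.o.p. For all classes $a,b$ and distinct vertices $i,j$ of those classes outside the pool of the list,
$$\begin{aligned}&\langle a,b\rangle_U,\ \langle i,j\rangle_U&&\text{are within }\gamma\text{ of }\langle a,b\rangle,\\ &\nu_T(a),\ \nu_T(i)&&\text{are within }\gamma\text{ of }\langle a,a\rangle.\end{aligned}\tag{1.3}$$
Likewise, $\operatorname{cod}(i,j)$ is within $\gamma$ of $\langle a,b\rangle$ for distinct $i,j\in W$. Thus $U$ is faithful and $T$ is dominating.

The next lemma is a converse.

**Lemma 2.** *W.o.p. the following statements hold.*

*(a) For every faithful list $U$ there is a set $B$ of at most $Qk/\ell$ classes such that $|\langle a,b\rangle_U-\langle a,b\rangle|\le6\gamma$ for all $a,b\notin B$. If $P=P'$ and the class sets are identified, each pool other than that of $U$ has at most $\gamma\ell$ vertices with class in $B$.*

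*(b) Every minimal double list $T$ satisfies $\nu_T(a)\ge\langle a,a\rangle-6\gamma$ for all but $Qk/\ell$ classes, and $\operatorname{avg}_a|\nu_T(a)-\langle a,a\rangle|=O(L\gamma)$. A given honest double list is minimal.*

*Proof.* (a) Fix a tuple $U_0$ of $t$ distinct vertices in one of $V_0,V_1,V_2$, and condition on their classes. Call $\{a,b\}$ *bad* if $|\langle a,b\rangle_{U_0}-\langle a,b\rangle|>5\gamma$, allowing $a=b$. Take a maximal family of disjoint bad sets and let $B$ be its union. Let $\pi$ exchange the elements of each two-element member and fix all other classes.

Suppose that $|B|>Qk/\ell$. W.o.p. a $\pi$-sample inside $W$ contains at least $Q/2$ pairs whose classes form a bad set. Independently and with probability at least $1/2$, each of them has $\langle i,j\rangle_{U_0}$ within $\gamma$ of its conditional mean. Hence w.o.p. some pair satisfies
$$|\langle i,j\rangle_{U_0}-\operatorname{cod}(i,j)|>3\gamma.$$
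If instead $|B|\le Qk/\ell$, the assertion about other pools follows from (1.1) and Chernoff's bound.

These conclusions hold for all $U_0$ simultaneously. Now shorten a faithful $U$ to a tuple $U_0$, preserving all vertex and class inner products. The displayed violation cannot occur, so $B$ is small. By maximality no bad set avoids $B$, which proves (a).

(b) Repeat the argument for a tuple $T_0$ of $t$ disjoint pairs. Take $\pi$ to be the identity and call $a$ bad if $\nu_{T_0}(a)<\langle a,a\rangle-5\gamma$. More than $Qk/\ell$ bad classes would w.o.p. produce $i,j\in W$ with
$$\nu_{T_0}(i)+\nu_{T_0}(j)<2\operatorname{cod}(i,j)-6\gamma.$$
A shortened dominating double list excludes this. Thus the one-sided bound holds for every dominating $T$.

By Hoeffding's inequality and shortening, every $T$ also satisfies $\operatorname{avg}_{i\in W}\nu_T(i)=\operatorname{avg}_a\nu_T(a)+O(\gamma)$. Put $s=\operatorname{avg}_a\langle a,a\rangle$. These averages are at least $s-O(\gamma)$ for every dominating $T$, and at most $s+O(\gamma)$ for an honest one. Hence the honest one is minimal, and every minimal $T$ has $\operatorname{avg}_a\nu_T(a)\le s+O(L\gamma)$. Together with the one-sided bound and $Q/\ell\le\gamma$, this bounds the mean absolute error. □

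Fix a certificate, and condition on the classes of $V_0\cup V_0'$ and on the classes and anchor edges of the centres. A *fresh vertex* $X$ receives a uniform class from $\mathcal C\cup\mathcal C'$ and independent edges to the corresponding anchors.

Given that its class is $a$, let $\mu_a$, $\nu(a)$, and $\bar\chi(a)$ be the means of $u_X$, $\operatorname{avg}_l z_{Xl}$, and $\chi(X)$. Put
$$d(a,b)=\|\mu_a-\mu_b\|,\qquad \beta(a)=\nu(a)-\|\mu_a\|^2.$$
For independent fresh vertices $X,Y$ of classes $a,b$, the mean of $D(X,Y)$ is
$$\bar D(a,b)=d(a,b)^2+\beta(a)+\beta(b).$$
By Lemma 2, every certificate has a set $B$ of $O(Qk/\ell)$ classes such that
$$\beta(a)\ge-O(\gamma)\quad(a\notin B),\qquad \operatorname{avg}_a|\beta(a)|=O(L\gamma).\tag{1.4}$$

### 1.4.2 The Collision Statistic

For independent fresh vertices $X,Y$, let $\theta_\omega=\mathbb E[\sigma_X\sigma_Yh_\omega(X,Y)]$ and $\theta=\operatorname{avg}_\omega\theta_\omega$. The centres make these quantities estimable to within much less than $1/k$.

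**Lemma 3.** *W.o.p., for all certificates, all sketches $\tau$, and all possible values $x$ of a fresh vertex,*
$$\chi_\tau(x)>0\quad\Longrightarrow\quad\mathbb P\big(D_\tau(x,Y)\le\eta^2\big)\le p.\tag{1.5}$$
*Moreover, $|\hat\theta_\omega-\theta_\omega|=O(L^{-41}/k)$ for all certificates and all $\omega$.*

*Proof.* The function $D_\tau(x,\cdot)$ is determined by a short tuple of anchors and $2t$ bits of $x$. Suppose that the probability in (1.5) exceeds $p$. Then it does so for a fresh vertex of one of the two graphs. Except with probability $e^{-pm_0}=e^{-Q}$, a centre $v$ of that graph has $D_\tau(x,v)\le\eta^2$, and so $\chi_\tau(x)=0$. A union bound over tuples and bits proves (1.5).

Consequently $0\le h_\omega\le3$, and for every $x$,
$$\mathbb Eh_\omega(x,Y)\le3p,\qquad \mathbb Eh_\omega(Y,x)\le3p.\tag{1.6}$$
Each of the $Q$ independent averages defining $\hat\theta_\omega$ is unbiased. Only terms sharing a vertex are correlated, so its variance is $O(p/m^2+p^2/m)=O(p^2/m)$. By Chebyshev's inequality it has error $O(p/\sqrt m)$ with probability at least $3/4$. The median has this accuracy w.o.p. Since $h_\omega$ depends on the certificate only through a short tuple, (1.1) finishes the proof. □

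Averaging over sketches turns the statistic into the entrywise square of a Gram matrix.

**Lemma 4.** *If a certificate satisfies (1.4) and (1.5), then*
$$\theta=\frac1{4k^2}\sum_{a,b\notin B}\sigma_a\sigma_b\,w_aw_b\,\Gamma_{ab}^2+O(L^{-41}/k),$$
*where $\Gamma$ is positive semidefinite with unit diagonal, and*
$$\Gamma_{ab}=e^{-\lambda d(a,b)^2/2+O(\lambda^2/t)},\qquad w_a=\bar\chi(a)\,e^{-\lambda\beta(a)+O(\lambda^2/t)}.$$
*In particular, $\theta\ge-O(L^{-41}/k)$.*

*Proof.* Choose $\omega$ uniformly. Replace each bit read by $D_{\tau_3}(X,Y)$ by a new copy, independent given the classes and indices. This does not change the distribution if the $9t$ indices of $\omega$ are distinct, which fails with probability $O(t^2/\ell)$. The bounds (1.6) remain valid after the replacement, so $\theta$ changes by $O(t^2p/\ell)$. By the same bounds, discarding classes in $B$ changes it by $O(Qp/\ell)$. Both errors are covered by (1.1).

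Condition on classes $a,b\notin B$. Except with probability $e^{-\Omega(\gamma^2t)}$, all three sketched distances in $h_\omega(X,Y)$ equal $\bar D(a,b)+O(\gamma)$. On this event the cap at $3$ is inactive by (1.4), and the exponential is at most $e^{-\lambda\eta^2/2}$ whenever the indicator vanishes. Off this event the exponential is at most $e^{2\lambda}$. Removing the indicator and the cap therefore costs at most
$$e^{-\lambda\eta^2/2}+e^{2\lambda-\Omega(\gamma^2t)}\le k^{-10}.\tag{1.7}$$

The three remaining factors are independent. With $c_1=1-e^{-\lambda/t}$ and $c_2=e^{2\lambda/t}-1$, their product has mean
$$\bar\chi(a)\bar\chi(b)\,(1-c_1\nu(a))^t(1-c_1\nu(b))^t(1+c_2\langle\mu_a,\mu_b\rangle)^t.$$
This equals $w_aw_b\Gamma_{ab}^2$ for
$$w_a=\bar\chi(a)(1-c_1\nu(a))^t(1+c_2\|\mu_a\|^2)^{t/2},$$
$$\Gamma_{ab}=\left(\frac{1+c_2\langle\mu_a,\mu_b\rangle}{\sqrt{(1+c_2\|\mu_a\|^2)(1+c_2\|\mu_b\|^2)}}\right)^{t/2}.$$
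Taking logarithms gives the stated estimates. Since $t/2$ is an integer, both $\Gamma$ and its entrywise square are positive semidefinite by Schur's product theorem. □

Such a quadratic form cannot be small unless the two signs balance locally. The following lemma localizes an inequality of Vybíral [16], which is the case of constant $f$.

**Lemma 5.** *Let $\Gamma$ be a positive semidefinite $s\times s$ matrix with unit diagonal, and let $f\in[0,1]^s$ and $r,\zeta\ge0$. Suppose that $|\Gamma_{ab}|\le\zeta$ whenever $|f_a-f_b|>r$. Then every $x\in\mathbb R^s$ satisfies*
$$\Big|\sum_ax_af_a\Big|\le r\|x\|_1+\Big(s\sum_{a,b}x_ax_b\Gamma_{ab}^2+2s^2\zeta\|x\|_1^2\Big)^{1/2},$$
*where $\|x\|_1=\sum_a|x_a|$.*

*Proof.* Set the entries with $|f_a-f_b|>r$ to zero, add $s\zeta$ to the diagonal, and divide by $1+s\zeta$. The result is positive semidefinite with unit diagonal, and each squared entry changes by at most $2s\zeta$. It thus suffices to treat $\zeta=0$.

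Write $\Gamma$ as the Gram matrix of unit vectors $v_a$, ordered by increasing $f_a$. Apply Gram–Schmidt, skipping dependent vectors, to obtain orthonormal vectors $o_b$. The vector $v_a$ is orthogonal to $o_b$ if $b>a$. It is also orthogonal to $o_b$ if $f_b<f_a-r$, since it is then orthogonal to $v_1,\dots,v_b$.

Hence $F=\sum_bf_bo_bo_b^T$ satisfies $|v_a^TFv_a-f_a|\le r$ and has Frobenius norm at most $\sqrt s$. The matrix $M=\sum_ax_av_av_a^T$ has squared Frobenius norm $\sum_{a,b}x_ax_b\Gamma_{ab}^2$. Apply Cauchy–Schwarz to $\operatorname{tr}(FM)=\sum_ax_av_a^TFv_a$. □

### 1.4.3 Correctness

Two more uniform estimates control the edge noise. Condition on all classes.

First, w.o.p., for every choice of the four lists,
$$\operatorname{avg}_{l,r}A_{i_lj_r}A_{i'_lj'_r}=\operatorname{avg}_{l,r}P_{\psi(i_l)\psi(j_r)}P'_{\psi(i'_l)\psi(j'_r)}+O(\gamma).\tag{1.8}$$
Indeed, there are $e^{O(\ell L)}$ choices, and each fails with probability $e^{-\Omega(\gamma^2\ell^2)}$.

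Second, w.o.p., for every choice of anchors and every nonnegative $y$ on $W\times W'$ with row and column sums at most $1$,
$$\sum_{i,j}y_{ij}\big(\bar D(\psi(i),\psi(j))-D(i,j)\big)\le\gamma m.\tag{1.9}$$
By linearity it suffices to consider matchings. There are $e^{O(mL)}$ choices of anchors and matching, and each fails with probability $e^{-\Omega(\gamma^2m\ell)}$.

**Theorem 1.** *If $\delta(P,P')\ge\varepsilon$, then Algorithm 1 rejects w.o.p.*

*Proof.* Suppose that a certificate passes. Shorten it, preserving all $d(a,b)^2$, $\nu(a)$, and $\|\mu_a\|^2$. This gives a pseudometric $d_0$ and a function $\beta_0$ with $|d-d_0|\le\sqrt\gamma\le\eta$ and $|\beta-\beta_0|\le2\gamma$.

By Kantorovich duality and Birkhoff's theorem, there are a bijection $\pi:\mathcal C\to\mathcal C'$ and a function $f:\mathcal C\cup\mathcal C'\to[0,1]$, $1$-Lipschitz for $d_0$, such that
$$\operatorname{avg}_{a\in\mathcal C}d_0(a,\pi a)=\frac1k\sum_a\sigma_af(a).\tag{1.10}$$
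Choose $\pi$ and $f$ to depend only on the short tuple and its classes. By the union bound over short tuples, we may treat $\pi$, $f$, $\beta_0$, and each $\chi_\tau$ as fixed when applying concentration bounds to the other pools. We split (1.10) using the weights $\bar\chi$ and $1-\bar\chi$.

*The sparse part.* The collision check and Lemma 3 give $\theta\le2\eta^2/k$. Put $x_a=\sigma_aw_a/k$ for $a\notin B$. Then $\|x\|_1=O(1)$, and Lemma 4 gives $\sum x_ax_b\Gamma_{ab}^2=O(\eta^2/k)$.

If $|f(a)-f(b)|>2\eta$, then $d(a,b)>\eta$ and $\Gamma_{ab}\le k^{-10}$. Lemma 5 therefore gives $\sum_ax_af(a)=O(\eta)$. Outside $B$ we have $|w_a-\bar\chi(a)|=O(\lambda|\beta(a)|+\lambda^2/t)$. Since $\lambda L\gamma=\eta$, (1.4) yields
$$\frac1k\sum_a\sigma_a\bar\chi(a)f(a)=O(\eta).\tag{1.11}$$

*The crowded part.* Hoeffding's inequality for $|\beta_0|$ gives $\sum_{i\in W\cup W'}|\beta(\psi(i))|=O(L\gamma m)$. By (1.9), the matrix $y$ from the transport check therefore satisfies
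$$\sum_{i,j}y_{ij}\,d(\psi(i),\psi(j))^2=O(\eta^2m).$$
Cauchy–Schwarz and $\sum y_{ij}\le m$ give $\sum y_{ij}|f(\psi(i))-f(\psi(j))|=O(\eta m)$. The unused capacity is at most $L\eta m$, so
$$\frac1m\sum_{i\in W\cup W'}\sigma_i(1-\chi(i))f(\psi(i))=O(L\eta).$$Apply Hoeffding's inequality for each $\chi_\tau$ and average over $\tau$. The left side is then within $O(\gamma)$ of $k^{-1}\sum_a\sigma_a(1-\bar\chi(a))f(a)$. With (1.10), (1.11), and $d\le1$, we obtain
$$\operatorname{avg}_a d(a,\pi a)^2=O(L^{-9}).\tag{1.12}$$

*The edges.* Take independent $\pi$-samples $(i_l,i'_l)$ from $V_1\times V_1'$ and $(j_l,j'_l)$ from $V_2\times V_2'$. All four lists are honest, hence faithful.

Each coordinate of $D$ or of $\langle u_i,u_j\rangle$ involves at most six anchors. Apply Hoeffding's inequality over the samples for every such tuple, and then average over the coordinates. This gives
$$\operatorname{avg}_lD(j_l,j'_l)=\operatorname{avg}_a\bar D(a,\pi a)+O(\gamma)\le L^{-8},$$
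$$\operatorname{avg}_l\langle u_{i_l},u_{i'_l}\rangle=\operatorname{avg}_a\langle\mu_a,\mu_{\pi a}\rangle+O(\gamma)\ge\tfrac12\operatorname{avg}_{a,b}\big(P_{ab}^2+P'^{\,2}_{ab}\big)-O(L^{-9}).$$
Here we used (1.4), (1.12), and Lemma 2(a) for $S$ and $S'$.

By (1.8) and Hoeffding's inequality for each of the two samples, the left side of (1.2) is $\operatorname{avg}_{a,b}P_{ab}P'_{\pi a,\pi b}+O(\gamma)$. The edge check now implies
$$\delta(P,P')^2\le\operatorname{avg}_{a,b}(P_{ab}-P'_{\pi a,\pi b})^2=O(L^{-3})<\varepsilon^2,$$
a contradiction. □

**Theorem 2.** *If $P=P'$, then Algorithm 1 accepts with probability $1-O(1/L)$.*

*Proof.* Identify the two class sets and put $\Delta(a,b)^2=\operatorname{avg}_c(P_{ac}-P_{bc})^2$. Let $(S,S')$ be an identity sample between the first thirds of $V_0$ and $V_0'$. Let $T$ be an identity sample between the other two thirds of $V_0$, and choose $T'$ likewise.

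W.o.p. these form a certificate. As in (1.3), w.o.p. $\beta=O(\gamma)$ everywhere, and all distinct $i,j\notin V_0\cup V_0'$ satisfy
$$D(i,j)=\Delta(\psi(i),\psi(j))^2+O(\gamma),\qquad \langle u_i,u_j\rangle=\langle\psi(i),\psi(j)\rangle+O(\gamma).\tag{1.13}$$

*Collision check.* By Lemma 3 it suffices to show that $\theta\le\eta^2/(2k)$ with probability $1-O(1/L)$. This event depends only on the chosen anchors and the centres. At a total variation cost of $O(\ell^2/k)$, suppose that the three samples of classes are drawn with replacement. Then (1.4) and (1.5) still hold w.o.p. for these anchors.

Drop the indicator from $h_\omega$ but keep the cap. As in (1.7), the absolute change, averaged over $\omega$, is at most $k^{-10}$.

Consider an $\omega$ whose indices are all distinct. The positions at which $z_X$ is now read are read for no other vertex. After averaging over the anchor classes at these positions, the bits read from $z_X$ are independent with mean $\langle\psi(X),\psi(X)\rangle$, whichever graph $X$ belongs to. The same holds for $Y$. The $u$-bits have the same conditional law in both graphs, since $S$ and $S'$ have the same classes. The four combinations of signs therefore cancel in expectation.

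The remaining $\omega$ form a fraction $O(t^2/\ell)$, and they have $|\theta_\omega|\le3p$ whenever (1.5) holds. Thus $\mathbb E\theta=O(L^{-41}/k)$. We always have $|\theta|\le3$, and w.o.p. $\theta\ge-O(L^{-41}/k)$ by Lemma 4. Markov's inequality gives the claim, since $\eta^2=L^{-20}$.

*Transport check.* Define $\chi^*(a)$ by the formula for $\chi_\tau$, with $\Delta(a,\psi(v))^2$ in place of $D_\tau(i,v)$. All but a fraction $\gamma$ of the sketches approximate $D$ within $O(\gamma)$ on all pairs of vertices. Hence $\chi(i)=\chi^*(\psi(i))+O(\gamma/\eta^2)$.

Partition the classes into $2m_0$ cells according to their $\Delta$-nearest centre. In each cell, sum $1-\chi^*(\psi(i))$ over $W$ and, separately, over $W'$. If the cell has probability $q$, the two sums have equal means and variances at most $mq$. By Cauchy–Schwarz, their expected absolute differences add up to $O(\sqrt{mm_0})=O(\eta m)$. The differences therefore add up to at most $L\eta m/2$ with probability $1-O(1/L)$.

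Give vertex $i$ the capacity $\min\{1-\chi(i),1-\chi^*(\psi(i))\}$ and transport as much as possible within each cell. Measured against the capacities $1-\chi(i)$, the unused amount is at most $L\eta m/2+O(\gamma m/\eta^2)\le L\eta m$. Vertices of positive capacity lie within $\sqrt2\,\eta$ of their centre. By (1.13), every pair used has $D\le9\eta^2$.

*Edge check.* Take any four lists satisfying its hypothesis. Let $a_l,a'_l,b_l,b'_l$ be the classes of $i_l,i'_l,j_l,j'_l$. Apply Lemma 2(a) to the list $(i'_l)$. All but $2\gamma\ell$ pairs $(b_r,b'_r)$ avoid its exceptional set, so
$$\operatorname{avg}_{l,r}(P_{a'_lb_r}-P_{a'_lb'_r})^2=\operatorname{avg}_r\Delta(b_r,b'_r)^2+O(\gamma)=O(L^{-8}).$$
By (1.8) and Cauchy–Schwarz, the left side of (1.2) is $\operatorname{avg}_{l,r}P_{a_lb_r}P_{a'_lb_r}+O(L^{-4})$. Lemma 2(a) for the list $(j_r)$ turns this into $\operatorname{avg}_l\langle a_l,a'_l\rangle+O(L^{-4})$. Now (1.13) gives (1.2). □

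We return to the original value of $k$, before the classes were split.

**Corollary 1.** *There is an absolute constant $C$ such that, for $k\ge2$ and $0<\varepsilon\le1$, the comparison problem can be solved with*
$$n_0=\big\lceil k^{2/3}(C\log k/\varepsilon)^C\big\rceil$$
*vertices per graph.*

*More generally, let $N\ge2$ graphs be drawn independently from unknown $k$-class role graphs that are pairwise equal or at edit distance at least $\varepsilon$. Let $0<\alpha\le1/2$. If each graph has at least $Cn_0\log(N/\alpha)$ vertices, then the partition of the ensemble by role graph can be recovered exactly with probability at least $1-\alpha$.*

*Proof.* The first statement follows from Theorems 1 and 2. For the second, split each graph into $\Theta(\log(N/\alpha))$ disjoint induced subgraphs on $n_0$ vertices. These are independent samples. Compare each pair of graphs by majority vote, and take a union bound over the pairs. □

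## 1.5 Necessity of the Network Size

The lower bound places a random role graph on the hard instance of [1, 15], in which many rare symbols are masked by a smaller number of common ones.

**Theorem 3.** *There is $c>0$ such that, for all large $k$ and $n\le ck^{2/3}$, every test errs with probability at least $0.49$ on some pair of zero/one role graphs with $P=P'$ or $\delta(P,P')\ge1/20$.*

*Proof.* Since a test may ignore vertices, assume $n=\lfloor ck^{2/3}\rfloor$.

*Construction.* Take $4n$ *common* labels and give each to $\lfloor k/(8n)\rfloor$ classes. This uses between $k/4$ and $k/2$ classes. Give every other class its own *rare* label. A second labeling keeps the common labels and replaces all rare labels by new ones.

Draw a uniformly random simple graph on the set of all labels. The two labelings turn its adjacency matrix into role graphs $P$ and $P'$.

*The role graphs are far apart.* By Birkhoff's theorem, a coupling is a mixture of permutations. Therefore
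$$\delta(P,P')\ge\min_{\pi_1,\pi_2}\operatorname{avg}_{a,b}|P_{\pi_1a,\pi_2b}-P'_{ab}|.$$
At least $k^2/9$ entries of $P'$ above the diagonal are fair bits independent of each other and of $P$. For fixed permutations, fewer than $k^2/20$ of them disagree with probability $e^{-\Omega(k^2)}$. A union bound over $(k!)^2$ pairs gives $\delta(P,P')\ge1/20$ with probability $1-o(1)$.

*The samples are close.* Compare sampling from $(P,P)$ with sampling from $(P,P')$, averaged over the construction. Partition the $2n$ vertices by label. Given this partition, the pair of graphs has the same law in both experiments.

Let $F_{rs}$ count the blocks with $r$ vertices in $G$ and $s$ in $G'$. By exchangeability, the partition is uniform given these counts. It suffices to bound the total variation distance between the two laws of $(F_{rs})$.

Use the same vertex classes in both experiments. Except with probability $2n^3/k^2$, no rare class occurs three times. The two partitions then differ only in that $Z$ blocks of type $(1,1)$ are split into singletons, where $Z$ counts the rare classes seen in both graphs. We have $\mathbb EZ\le n^2/k$.

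Let $\Sigma$ be the set of vertices of $G'$ with a common label that occurs exactly once in $G'$ and at most once in $G$. Reveal $\Sigma$ and the classes of all other vertices. For $r=0,1$, let $N_r$ count the common labels that occur $r$ times in $G$ and not in $G'\setminus\Sigma$. The labels of $\Sigma$ form a uniform injection into these $N_0+N_1$ labels. The number $Y$ of them that also occur in $G$ is thus hypergeometric.

We have $F_{11}=Y+Z$ in the first experiment and $F_{11}=Y$ in the second. The other counts with $r+s\ge2$ have been revealed and agree. The singleton counts are then determined by $n$.

Always $2n\le N_0\le N_0+N_1\le4n$ and $|\Sigma|\le n$. Each vertex has a common label shared with no other vertex with probability at least $3/16$. By the bounded differences inequality, $N_1\ge n/8$ and $|\Sigma|\ge n/8$ with probability $1-o(1)$.

On this event $Y$ has variance $\Omega(n)$. A hypergeometric law is log-concave, so it is unimodal and here its largest atom is $O(n^{-1/2})$. Shifting it by $Z$ changes it by $O(Z/\sqrt n)$ in total variation. The two experiments are therefore at distance at most
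$$\frac{2n^3}{k^2}+O\!\left(\frac{n^{3/2}}k\right)+o(1)=O(c^{3/2})+o(1).$$
For small $c$, the two average error probabilities sum to at least $0.98$, even after conditioning the second experiment on $\delta(P,P')\ge1/20$. □

## 1.6 Conclusion

For $k$ equally likely classes and a fixed edit distance $\varepsilon\le1/20$, the network size needed to recognize a common role structure is $k^{2/3}$, up to a polylogarithmic factor. The lower bound applies to every method, including every refinement of the spectral method of [2]. The upper bound also covers cospectral role graphs, and it lies polynomially below the size needed to estimate either model.

We have not determined the optimal logarithmic factor or dependence on $\varepsilon$, and our exponent $C$ is large. The upper bound does not cover arbitrary real class probabilities. It also remains open whether a polynomial-time test can work with $o(k)$ vertices.
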